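\documentclass[10pt,final,twocolumn]{IEEEtran}
\usepackage{amssymb,amsfonts,amsthm}
\usepackage[cmex10]{amsmath}
\usepackage{cite,tikz}

\newtheorem{lem}{Lemma}
\newtheorem{thm}{Theorem}
\newtheorem{cor}{Corollary}
\newtheorem{defn}{Definition}

\def\R{\mathbb R}
\def\la{\lambda}
\def\ve{\varepsilon}
\def\cL{\mathcal L}
\def\cB{\mathcal B}
\DeclareMathOperator{\ind}{ind}
\DeclareMathOperator{\sgn}{sign}

\begin{document}

\title{Reverse motion and global path following control of a unicycle by static feedback}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study which closed planar paths a unicycle robot can follow from every initial pose. The feedback is smooth and static, the turn rate is unrestricted, and the motion along the path must be locally exponentially stable. We first design a constant-speed controller for all simple closed paths and for a class of self-intersecting ones. The main result is an obstruction. Every simple closed path can be altered inside an arbitrarily small disc so that it can still be followed globally, but every such feedback must drive the robot \emph{backwards} at a specified point of the disc. Stopping and turning on the spot do not help. No invariant of the path as a knot, or as a Legendrian knot, in the state space detects this effect. The proof shows that a single closed curve can act as a barrier in the three-dimensional state space.
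\end{abstract}

\section{Introduction}

A path following controller should bring a mobile robot to a given curve from as many initial poses as possible. For aircraft and marine craft it should do so without reversing. The standard model is therefore a unicycle that moves forward at constant speed and is steered by its turn rate.

The guiding vector field (GVF) algorithm of Kapitanyuk, Proskurnikov and Cao~\cite{KPC} aligns this robot with a planar vector field whose integral curves approach the path. Under their assumptions, each solution tends either to the path or to the set where the field vanishes. For a closed path that set is never empty, and a planar field cannot follow a path through a crossing. These limitations are analyzed in~\cite{YaoTop}. The singularity-free fields of~\cite{YaoSF} avoid them by giving the controller an additional state.

The limitations of planar fields need not be limitations of the robot, whose state includes its heading. El-Hawwary and Maggiore found smooth static feedback laws that make the unicycle converge globally to a circle~\cite{EM08} and to any strictly convex curve~\cite{EM11}. A self-intersecting path is usually an embedded curve in the state space, so static feedback may be expected to handle some of these paths too.

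The general obstructions to stabilization say little here. Brockett's condition~\cite{Brockett} and its extensions~\cite{KK,Kvalheim} give no information on periodic trajectories, as noted in~\cite{Kvalheim}. The topology of the basin of attraction~\cite{Wilson67} does restrict the path, but this restriction does not depend on whether the robot can reverse. Nor does the open-loop problem distinguish the two cases, since a robot that turns on the spot can replace any backward motion by a half-turn, a forward motion and another half-turn.

In this paper we show that under feedback the two cases differ. Throughout, the feedback is smooth and static, the turn rate is not bounded in advance, and the path is required to be locally exponentially stable. There are three results.
\begin{enumerate}
\item All simple closed paths, and a class of paths with arbitrarily many crossings, can be followed globally at constant speed (Theorem~\ref{thm:design} and Corollary~\ref{cor:class}).
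\item Globally stabilizing feedback has a barrier property (Theorem~\ref{thm:barrier}). In the simplest case, take a simple counterclockwise path, a feedback with positive speed, and any simple counterclockwise loop inside the path. At some point of the loop, a robot tangent to it must be steered outwards.
\item Inserting an explicit, arbitrarily small tangle into a simple closed path gives a path that can be followed globally with reversing and cannot be followed globally without it (Theorem~\ref{thm:main}). Every feedback that never reverses fails on one fixed compact set of initial poses, whatever its gains.
\end{enumerate}
The third is the main result. We know of no earlier obstruction that separates the forward-moving unicycle from the reversible one in this problem. We do not obtain a characterization of all paths that can be followed at constant speed.

Section~\ref{sec:setup} fixes the problem and recalls some contact geometry. The constant-speed controller is designed in Section~\ref{sec:design}. Section~\ref{sec:barrier} proves the barrier property, which is applied to the tangle in Section~\ref{sec:tangle}. Earlier work and open questions are discussed in Section~\ref{sec:discuss}.

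\section{Problem Setup}\label{sec:setup}

\subsection{The robot and its feedback}

The state is $q=(r,\alpha)\in M=\R^2\times S^1$, where $r=(x,y)$ is the position and $\alpha$ the heading. Put $m=(\cos\alpha,\sin\alpha)$ and $n=(-\sin\alpha,\cos\alpha)$. The model is
\begin{equation}\label{eq:robot}
\dot r=u\,m,\qquad \dot\alpha=\omega .
\end{equation}
A \emph{feedback} is a pair of $C^\infty$ functions $u,\omega$ on $M$. We identify it with the closed-loop field
\[
F=uX+\omega Y,\qquad X=m\cdot\partial_r,\quad Y=\partial_\alpha .
\]
It has \emph{constant speed} if $u\equiv u_r>0$, as in~\cite{KPC}, and it \emph{never reverses} if $u\ge0$ everywhere.

\subsection{Paths and the control goal}

The \emph{lift} of a smooth regular oriented plane curve is the curve in $M$ formed by its points and tangent directions. Two branches have a \emph{direct tangency} if their lifts meet. A \emph{path} is a smooth regular oriented closed curve $\gamma$ whose lift $\Gamma$ is embedded. This excludes only direct self-tangencies, which no static feedback could follow. A \emph{safe deformation} is a smooth family of paths. It may pass through tangencies of oppositely directed branches, cf.~\cite{Arnold}.

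\begin{defn}\label{def:stab}
A feedback \emph{stabilizes} the path if $\Gamma$, with its orientation, is a periodic trajectory whose two nontrivial Floquet multipliers lie in the open unit disc. The \emph{basin} $\cB$ is the open set of states attracted to $\Gamma$. The stabilization is \emph{global} if $\cB=M$.
\end{defn}

The flow carries any loop in $\cB$ into a thin tube around $\Gamma$, so the loop is homotopic in $\cB$ to a multiple of $\Gamma$. This has two consequences. First, a globally stabilized path has turning number $\pm1$. Second, since $F\ne0$ on $\cB$, the angle
\[
\theta_F=\arg(u+i\omega)
\]
has a continuous real branch on $\cB$ with $|\theta_F|<\pi/2$ on $\Gamma$.

\subsection{Tools from contact geometry}

The admissible velocities form the kernel of the contact form $\la=n\cdot dr$. One has $d\la(X,Y)=1$, and the field $R=n\cdot\partial_r$ satisfies $\la(R)=1$ and $d\la(R,\cdot)=0$. A curve tangent to $\ker\la$ is \emph{Legendrian}. We measure the direction of its tangent $uX+\omega Y$ by $\theta=\arg(u+i\omega)$. On the lift of a plane curve of signed curvature $\kappa$, one has $\theta=\arctan\kappa$ modulo $2\pi$.

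A \emph{Legendrian isotopy} is a family $\Lambda_s$ of embedded oriented closed Legendrian curves, piecewise smooth in $s$. It is \emph{positive} if $\la(\partial_s\Lambda_s)>0$. For lifts, this means that every point of the plane curve moves to its left.

A \emph{contact map} is a diffeomorphism $\Psi$ of $M$ such that $\Psi^*\la$ is a positive multiple of $\la$. It takes feedbacks to feedbacks and positive isotopies to positive ones, and it preserves the orientation of $\ker\la$. It need not preserve the sign of $u$. We use two standard facts~\cite[Sections 2.3 and 2.6]{Geiges}.
\begin{itemize}
\item[(C1)] A compactly supported function $H$ generates a flow $\phi_t$ of contact maps. In any frame $F,F^\perp$ of $\ker\la$ with $d\la(F,F^\perp)=1$, its generator is
\begin{equation}\label{eq:ZH}
Z_H=HR+(FH)F^\perp-(F^\perp H)F.
\end{equation}
\item[(C2)] A Legendrian isotopy is induced by an isotopy of contact maps that starts at the identity. Its support can be taken in any neighborhood of the compact set swept by the moving part of the curve.
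\end{itemize}

Finally, $\alpha$, $p=-m\cdot r$ and $h=n\cdot r$ are global coordinates on $M$, in which $\la=dh-p\,d\alpha$. Along~\eqref{eq:robot},
\begin{equation}\label{eq:hodo}
\dot\alpha=\omega,\qquad \dot p=-u-h\omega .
\end{equation}
The curve $O=\{p=h=0\}$, oriented by $Y$, is a left turn on the spot at the origin. Shrinking a circle to its center shows that the lift of a simple counterclockwise path is Legendrian isotopic to $O$.

\section{The Constant-Speed Controller}\label{sec:design}

In this section we show that neither nonconvexity nor self-intersections rule out global stabilization at constant speed.

\subsection{Changes of coordinates}

\begin{lem}\label{lem:diffeo}
If a path can be globally stabilized at constant speed, so can its image under any diffeomorphism $\Phi$ of $\R^2$.
\end{lem}
\begin{IEEEproof}
The map $(r,m)\mapsto(\Phi(r),D\Phi\,m/|D\Phi\,m|)$ is a diffeomorphism of $M$ that takes lifts to lifts. It takes $F$ to a feedback with speed $u_r|D\Phi\,m|>0$. Multiplication by a positive function restores the speed $u_r$ and changes neither the trajectories nor the multipliers.
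\end{IEEEproof}

Consider a path
\begin{equation}\label{eq:class}
\gamma(\tau)=(\cos\tau,g(\tau)),\qquad g'(0)>0>g'(\pi),
\end{equation}
where $g$ is smooth and $2\pi$-periodic. Its two branches over $-1<x<1$ may cross any number of times. Let $2\eta=\min\{g'(0),-g'(\pi)\}$. For a gain $k>0$ put
\[
\begin{gathered}
\ell(a)=\sqrt{\eta^2+k^2a^2}-\eta,\\
G(a,\tau)=g'(\tau)-ka+\ell(a)\cos\tau,\quad \nu=(-\sin\tau,G).
\end{gathered}
\]

\begin{lem}\label{lem:coord}
For large $k$, the equations
\[
x=a+\cos\tau,\quad y=b+g(\tau)+\ell(a)\sin\tau,\quad m=\nu/|\nu|
\]
define global coordinates $(a,b,\tau)\in\R^2\times S^1$ on $M$, in which $\Gamma=\{a=b=0\}$.
\end{lem}
\begin{IEEEproof}
Fix $(x,y)$. Then $a$ and $b$ are functions of $\tau$, with $da/d\tau=\sin\tau$, and
\[
\begin{aligned}
\det(\nu,d\nu/d\tau)={}&(g'\cos\tau-g''\sin\tau)+(\ell-ka\cos\tau)\\
&+(k-\ell'\cos\tau)\sin^2\tau .
\end{aligned}
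\]
The first term is at least $2\eta$ at $\tau=0,\pi$. The second is at least $-\eta$, and the third is at least $k(1-|\cos\tau|)\sin^2\tau$. For large $k$ the sum is positive for all $a$ and $\tau$. Thus $\nu$ is nonzero and rotates at a positive rate. It is vertical exactly twice, so $\tau\mapsto\alpha$ is a diffeomorphism of the circle. At $a=b=0$ one has $r=\gamma(\tau)$ and $\nu=\gamma'(\tau)$.
\end{IEEEproof}

\subsection{The controller and its convergence}

In these coordinates consider the fields
\[
\begin{aligned}
F_0&=\partial_\tau-ka\,\partial_b,\\
Y_0&=\partial_\tau+\sin\tau\,\partial_a-(g'+\ell\cos\tau+\ell'\sin^2\tau)\,\partial_b .
\end{aligned}
\]
Along $F_0$ one has $\dot r=\nu$, and along $Y_0$ one has $\dot r=0$. Hence, for any smooth function $v$ with $|v|<1$,
\begin{equation}\label{eq:law}
F=\frac{u_r}{(1-v)|\nu|}\big((1-v)F_0+vY_0\big)
\end{equation}
is a feedback of constant speed $u_r$. We choose $v$ by nested saturation, in the manner of~\cite{Teel}:
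\begin{equation}\label{eq:v}
v=-\frac{e\sin\tau}{\sqrt{1+e^2}},\qquad e=a-\delta\tanh b .
\end{equation}

\begin{thm}\label{thm:design}
Let $k$ be as in Lemma~\ref{lem:coord}. For sufficiently small $\delta>0$, the constant-speed feedback \eqref{eq:law},~\eqref{eq:v} globally stabilizes the path~\eqref{eq:class}.
\end{thm}
\begin{IEEEproof}
Use $\tau$ as time. The closed loop becomes
\[
\frac{da}{d\tau}=v\sin\tau,\qquad \frac{db}{d\tau}=-ka-v\,(G+\ell'\sin^2\tau).
\]
Let $\delta\le1$. If $|a|\ge2\delta$, then $e$ has the sign of $a$ and $d|a|/d\tau\le-(\delta/2)\sin^2\tau$. So every solution enters the strip $|a|\le2\delta$ and stays there. In the strip $|e|\le3\delta$, and
\[
\begin{aligned}
\frac{db}{d\tau}&=-k\delta\tanh b+O(|e|),\\
\frac{de}{d\tau}&=-\frac{e\sin^2\tau}{\sqrt{1+e^2}}+O(\delta|e|+\delta^2|\tanh b|),
\end{aligned}
\]
with constants independent of $\delta$. The function $\beta=\exp(-\frac14\sin2\tau)$ satisfies $\beta'/\beta=\sin^2\tau-\frac12$. For $W=\beta|e|+\sqrt\delta\,|b|$ and small $\delta$, the upper right derivative obeys
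\[
\begin{aligned}
D^+W\le{}&-\tfrac12\beta|e|-k\delta^{3/2}|\tanh b|\\
&+O(\sqrt\delta\,|e|+\delta^2|\tanh b|)\\
\le{}&-\tfrac14\beta|e|-\tfrac12k\delta^{3/2}|\tanh b| .
\end{aligned}
\]
Since $W$ is comparable with $|a|+|b|$, all solutions tend to $a=b=0$, and this solution is locally exponentially stable.
\end{IEEEproof}

\begin{cor}\label{cor:class}
Every simple path can be globally stabilized at constant speed. A path on which $x$ has exactly two critical points, both nondegenerate, can be globally stabilized at constant speed if and only if its turning number is $\pm1$.
\end{cor}
\begin{IEEEproof}
By the smooth Schoenflies theorem, a simple path is the image of the unit circle under a diffeomorphism of $\R^2$. In the second case, an affine map and a reparametrization give $x=\cos\tau$. The turning number is then $(\sgn g'(0)-\sgn g'(\pi))/2$. If it is $\pm1$, then \eqref{eq:class} holds, possibly after a reflection. In both cases Theorem~\ref{thm:design} and Lemma~\ref{lem:diffeo} apply. Necessity was noted in Section~\ref{sec:setup}.
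\end{IEEEproof}

The corollary covers, for instance, the Lissajous curves $(\cos\tau,\sin N\tau)$ with odd $N$, which have $N-1$ crossings.

\section{The Barrier Property}\label{sec:barrier}

We now derive a restriction on stabilizing feedback laws with a large basin. From such a feedback we construct a contact flow that rotates admissible directions across $F$ in one sense only. We then apply a minimax argument to this flow.

\subsection{A twisting contact flow}

In this subsection $\Gamma$ is any exponentially stable periodic trajectory of a feedback $F$, and $\cB$ is its basin. On $\cB$ we rescale $F$ so that $u^2+\omega^2=1$, and put $F^\perp=-\omega X+uY$. Define
\[
\cL H=F(FH)+d\la(F,[F,F^\perp])\,FH+d\la(F,[F,R])\,H .
\]
This is an ordinary differential operator along each trajectory.

\begin{lem}\label{lem:L}
The operator $\cL$ has the following properties.
\begin{enumerate}
\item Along any trajectory in $\cB$, every solution of $\cL J=0$ tends to zero as $t\to\infty$.
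\item Let $H\in C_c^\infty(\cB)$ generate the flow $\phi_t$. Let $0\ne\xi\in\ker\la$ be based in $\cB$, and let $\Delta(t)$ be a continuous angle from $F$ to $D\phi_t\,\xi$. Then $\dot\Delta=\cL H$ whenever $\Delta=0$.
\end{enumerate}
\end{lem}
\begin{IEEEproof}
Let $Z=JR+z_1F+z_2F^\perp$ solve the variational equation $[F,Z]=0$, that is,
\[
\dot JR+\dot z_1F+\dot z_2F^\perp+J[F,R]+z_2[F,F^\perp]=0 .
\]
Since $\la([F,R])=0$ and $\la([F,F^\perp])=-1$, applying $\la$ gives $\dot J=z_2$. Applying $d\la(F,\cdot)$ then gives $\cL J=0$, and all solutions arise in this way. The derivative of the Poincar\'e map is a contraction near $\Gamma$ in a suitable norm. Hence $Z$ tends to zero modulo $F$, which proves 1).

Write $D\phi_t\,\xi=\xi_1F+\xi_2F^\perp$. When $\xi_2=0$, the variational equation of $Z_H$ gives $\dot\xi_2=\xi_1\,d\la(F,[F,Z_H])$. By~\eqref{eq:ZH}, the right-hand side is $\xi_1\cL H$. This proves 2).
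\end{IEEEproof}

\begin{lem}\label{lem:H}
For every compact $K\subset\cB$ there is a function $H\in C_c^\infty(\cB)$ such that $H\ge0$, $H>0$ on $K\cup\Gamma$, and $\cL H>0$ wherever $H>0$.
\end{lem}
\begin{IEEEproof}
On the circle $\Gamma$, the operator $\cL$ has a positive eigenfunction, $\cL H_0=\mu H_0$, by the Krein--Rutman theorem. Extend $H_0$ to a smooth positive function on $\cB$. Along trajectories,
\begin{equation}\label{eq:chi}
\cL(\chi H_0)=H_0\,(\ddot\chi+A_1\dot\chi+A_0\chi),
\end{equation}
where $A_0,A_1$ are smooth on $\cB$ and $A_0=\mu$ on $\Gamma$. Suppose that $\mu\le0$. Take the solution of $\ddot\chi+A_1\dot\chi+\mu\chi=0$ on $\Gamma$ with $\chi(0)=\dot\chi(0)=1$. The function $\dot\chi\exp\int A_1$ is nondecreasing while $\chi>0$, so $\chi$ increases forever. This contradicts Lemma~\ref{lem:L}. Thus $A_0>0$ on a forward invariant open neighborhood $\mathcal N$ of $\Gamma$.

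Let $V$ be a smooth proper Lyapunov function for $\Gamma$ on $\cB$~\cite{Wilson69}, and choose $V_0>0$ with $K\subset\{V<V_0\}$. The flow identifies $\{0<V\le V_0\}$ with $\Sigma\times[0,\infty)$, where $\Sigma=\{V=V_0\}$ is compact. The coefficients $A_0,A_1$ are bounded on this set.

Fix a trajectory starting on $\Sigma$. We construct $w:(0,\infty)\to\R$, equal to $t^{-2}$ for small $t$ and to $0$ for large $t$, such that
\begin{equation}\label{eq:ric}
\dot w+w^2+A_1w+A_0>0 .
\end{equation}
The function $t^{-2}$ satisfies~\eqref{eq:ric} on an interval $(0,t_1]$ independent of the trajectory. So does, on any interval, a linear function whose slope exceeds $\sup(A_1^2/4-A_0)$. Continue $w$ with such a slope up to a time $t_2$ at which the trajectory is in $\mathcal N$.

From $t_2$ on, the equation obtained by setting the left-hand side of~\eqref{eq:ric} to zero has the solution $\dot\chi/\chi$, where $\chi(t_2)=1$, $\dot\chi(t_2)=w(t_2)$ and $\cL(\chi H_0)=0$. Since $\chi\to0$, there is $t_3>t_2$ with $\chi>0$ on $[t_2,t_3]$ and $\dot\chi(t_3)<0$. On $[t_2,t_3]$ define $w$ by setting the left-hand side of~\eqref{eq:ric} to a small positive constant, so that still $w(t_3)<0$. Then let $w$ rise to zero with a large slope, and keep it at zero, where~\eqref{eq:ric} reads $A_0>0$. Smoothing the finitely many corners preserves the strict inequality.

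Now put $\chi(t)=\exp(-\int_t^\infty w)$. This function is a multiple of $e^{-1/t}$ for small $t$ and equals $1$ for large $t$. By \eqref{eq:chi} and~\eqref{eq:ric}, $\cL(\chi H_0)>0$ for $t>0$. The same $\chi$ works for all nearby trajectories, because only a compact time interval has to be checked.

Take finitely many such functions $\chi_j$ and a corresponding partition of unity $\rho_j$ on $\Sigma$, extended to be constant along trajectories. Set $H=H_0\sum_j\rho_j\chi_j(t)$ on $\{0<V<V_0\}$. It equals $H_0$ near $\Gamma$, and it extends smoothly by zero outside $\{V<V_0\}$. Finally, $\cL H=\sum_j\rho_j\cL(\chi_jH_0)>0$.
\end{IEEEproof}

\subsection{A minimax lemma}

The next lemma collects, in the form we need, known properties of generating functions: Viterbo's minimax values~\cite{Viterbo92}, their monotonicity under positive isotopies~\cite{CFP,CN}, and the relation between the Morse and Maslov indices~\cite{Viterbo87}.

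\begin{lem}\label{lem:minimax}
Let $\Lambda_s$, $0\le s\le T$, be a Legendrian isotopy with $\Lambda_0=O$. Let $\theta$ be the angle of its tangent, continued from the value $\pi/2$ at $s=0$. There is a continuous function $c(s)$ with $c(0)=0$ such that the sets
\[
E_s=\Lambda_s\cap\{p=0,\ h=c(s)\}
\]
are nonempty and have the following properties.
\begin{enumerate}
\item If $\la(\partial_s\Lambda_s)<C$ on $E_s$ for all $s$ in an interval, then $c(s)-Cs$ strictly decreases there. Under the reverse inequality it strictly increases.
\item If $c(s)=0$, then $\theta\ge\pi/2$ at some point of $E_s$.
\end{enumerate}
\end{lem}
\begin{IEEEproof}
We use Chekanov's theorem~\cite{Chekanov}, after reparametrizing $s$ at the finitely many break points. It gives a family of functions $S_s(\alpha,\zeta)$ on $S^1\times\R^N$ that are quadratic at infinity and start from a nondegenerate quadratic form $S_0=Q(\zeta)$. Zero is a regular value of $\partial_\zeta S_s$, and the map
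\[
(\alpha,\zeta)\mapsto(\alpha,p,h)=(\alpha,\partial_\alpha S_s,S_s)
\]
takes $\{\partial_\zeta S_s=0\}$ diffeomorphically onto $\Lambda_s$. On this set $\partial_sS_s=\la(\partial_s\Lambda_s)$.

Let $i_0=\ind Q$. The negative subspace of $Q$ over one point of $S^1$ represents a nonzero homology class of degree $i_0$, relative to a very low sublevel set of $S_s$. Let $c(s)$ be the infimum of the levels whose sublevel sets carry this class. It is a critical value, continuous in $s$, and $c(0)=0$. The critical points at this level correspond to $E_s$. At least one of them has Morse index at most $i_0$. Indeed, a Morse function has a critical point of index $i_0$ at its minimax level, and the index cannot increase in a $C^2$ limit.

Assume the hypothesis of 1) at $s_0$. For some $C'<C$ and a large constant $A$, one has $\partial_sS_s-A|\nabla S_s|^2<C'$ near the level $c(s_0)$, for $s$ near $s_0$. For $c'$ near $c(s_0)$ and $s$ slightly above $s_0$, the flow of $-A\nabla S_s$ therefore takes $\{S_{s_0}\le c'\}$ into $\{S_s\le c'+C'(s-s_0)\}$. Hence $c(s)\le c(s_0)+C'(s-s_0)$. This gives the first assertion of 1), and reversing $s$ gives the second.

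To prove 2), let $\vartheta=\arg(\dot\alpha+i\dot p)$ along $\Lambda_s$, continued from $0$. At a point of $\{\partial_\zeta S_s=0\}$ consider the quadratic forms $Q_l=d^2S_s-l\,d\alpha^2$, $l\in\R$. The kernel of $Q_l$ consists of the tangent vectors of this curve with $\dot p=l\dot\alpha$. So $Q_l$ is degenerate only for $l=\tan\vartheta$, and its kernel is then a line on which $d\alpha\ne0$. As $l$ increases through this value, $\ind Q_l$ increases by one. The integer
\[
\ind Q_l+\Big\lfloor\frac{\vartheta-\arctan l}{\pi}\Big\rfloor,\qquad l\ne\tan\vartheta,
\]
is thus independent of $l$. It is locally constant in $s$ and along the curve, hence constant. Taking $s=0$ and $l<0$ shows that it equals $i_0$.

At a critical point of index at most $i_0$, one has $\ind Q_l\le i_0$ for all $l<0$. Hence $\vartheta\ge\arctan l$, and $l\to0$ gives $\vartheta\ge0$. By~\eqref{eq:hodo}, $\vartheta$ and $\theta-\pi/2$ are arguments of the vectors $(\omega,-u-h\omega)$ and $(\omega,-u)$. These vectors are never opposite, so the two angles always differ by less than $\pi$. They therefore coincide where $h=0$, which proves 2).
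\end{IEEEproof}

\subsection{The barrier theorem}

\begin{thm}\label{thm:barrier}
Let the lift $\Gamma$ of a path be Legendrian isotopic to $O$, and let $K_0\supset\Gamma$ be compact. There is a compact set $K\supset K_0$, depending only on $\Gamma$ and $K_0$, with the following property. Let a feedback $F$ stabilize the path with $K\subset\cB$. Let $\Lambda_s\subset K_0$, $0\le s\le1$, be a positive isotopy with $\Lambda_0=\Gamma$. Let $\Delta$ be the angle from $F$ to the tangent of $\Lambda_s$, continued from $0$ at $s=0$. Then $\Delta>0$ at some point of $\Lambda_1$.
\end{thm}
\begin{IEEEproof}
By (C2), some contact map takes $\Gamma$ to $O$. Contact maps preserve positivity of isotopies and the sign of $\Delta$, so we may assume that $\Gamma=O$. Choose the branch of $\theta_F$ on $\cB$ that equals $\pi/2$ on $O$. Then $\Delta=\theta-\theta_F$, with $\theta$ as in Lemma~\ref{lem:minimax}. Put
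\[
h_*=\max_{K_0}h,\quad \mathcal A=\{p=0,\ 0\le h\le h_*\},\quad K=K_0\cup\mathcal A .
\]
Take $H$ from Lemma~\ref{lem:H}, with flow $\phi_t$, and let $2\ve=\min_{\mathcal A}H>0$. The set $\{H>0\}\subset\cB$ is invariant under $\phi_t$. Prolong the isotopy by
\[
\Lambda_{1+t}=\phi_{-t}(\Lambda_1),\qquad 0\le t\le h_*/\ve ,
\]
and apply Lemma~\ref{lem:minimax}.

Positivity gives $0<c(1)\le h_*$. For $s>1$ one has $\la(\partial_s\Lambda_s)=-H<0$, so $c$ decreases. As long as $c\ge0$, the set $E_s$ lies in $\mathcal A$, and then $c(s)+\ve s$ decreases too. Hence $c(1+t_*)=0$ for some $t_*>0$.

By part 2) of the lemma, there is a point $q\in O\cap\Lambda_{1+t_*}$ with $\theta\ge\pi/2$, that is, with $\Delta\ge0$. Transport the tangent at $q$ by $\phi_t$, $0\le t\le t_*$. It remains tangent to $\Lambda_{1+t_*-t}$. By Lemmas \ref{lem:L} and~\ref{lem:H}, its angle $\Delta$ has a positive derivative whenever it vanishes. Therefore $\Delta>0$ at $\phi_{t_*}(q)\in\Lambda_1$.
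\end{IEEEproof}

We shall use the theorem in a planar form. Boundaries of discs are smooth and oriented counterclockwise.

\begin{defn}\label{def:encl}
A path \emph{encloses} a closed disc $U$ if it arises from a simple counterclockwise path with $U$ in its interior by a safe deformation that never has a direct tangency with $\partial U$.
\end{defn}

The path may cross a disc that it encloses. The construction in the next section relies on this.

\begin{cor}\label{cor:planar}
Let a path enclose $U$. There is a compact set $K\supset U\times S^1$ with the following property. Let a feedback stabilize the path with $K\subset\cB$. Let $\sigma$ be a smooth simple counterclockwise loop in the interior of $U$, with curvature $\kappa_\sigma$, and suppose that $|\theta_F|<\pi/2$ on its lift. Then $\omega/u<\kappa_\sigma$ at some point of this lift.
\end{cor}
\begin{IEEEproof}
Let $\gamma_t$, $0\le t\le1$, be the deformation in Definition~\ref{def:encl}. By (C2), its lift is induced by contact maps $\Psi_t$ that are the identity near the lift of $\partial U$. Foliate the annulus between $\gamma_0$ and $\partial U$ by simple loops. Their lifts $C_s$, $0\le s\le1$, taken inwards, form a positive isotopy. So $\Psi_1(C_s)$ is a positive isotopy from $\Gamma$ to the lift of $\partial U$.

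Consider the family $\Psi_t(C_s)$ over the square $0\le s,t\le1$. On the three sides $s=0$, $t=0$ and $s=1$ it consists of lifts of plane curves. A branch of $\theta$ with values in $(-\pi/2,\pi/2)$ on $\Gamma$ therefore keeps such values along these sides. Since the square is simply connected, its continuation along the fourth side also ends in $(-\pi/2,\pi/2)$.

Prolong the isotopy by foliating the annulus between $\partial U$ and $\sigma$. The whole isotopy lies in
\[
K_0=\textstyle\bigcup_s\Psi_1(C_s)\cup(U\times S^1),
\]
which does not depend on $\sigma$. At its end, $\Delta=\arctan\kappa_\sigma-\arctan(\omega/u)$. Theorem~\ref{thm:barrier} completes the proof.
\end{IEEEproof}

\section{Paths That Require Reverse Motion}\label{sec:tangle}

On the path itself the steering is prescribed: $\omega/u$ equals the curvature. We now construct a path that contains, up to one corner, a loop forbidden by Corollary~\ref{cor:planar}.

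\subsection{The tangle}

Orient the $x$-axis eastwards. Replace its segment from $(-2,0)$ to $(-1,0)$ by the polygonal line with the successive vertices
\[
\begin{array}{l}
(-2,0),(-2,-2),(5,-2),(5,7),(12,7),(12,11),\\
(-3,11),(-3,3),(1,3),(1,6),(6,6),(6,3),(10,3),\\
(10,8),(9,8),(9,4),(7,4),(7,6),(8,6),(8,5),(2,5),\\
(2,3),(3,3),(3,4),(-2,4),(-2,10),(11,10),\\
(11,9),(0,9),(0,-1),(-1,-1),(-1,0),
\end{array}
\]
and round its corners slightly. We call the result the \emph{tangle} (Fig.~\ref{fig:tangle}). It has twelve crossings, all transversal. Let $U$ be the rectangle $[-4,13]\times[2,12]$ with rounded corners, and let $P=(10,7)$.

\begin{figure}[t]
\centering
\begin{tikzpicture}[scale=0.4]
\draw[dashed,rounded corners=4pt] (-4,2) rectangle (13,12);
\draw[line width=3.5pt,gray!45,rounded corners=2pt]
(10,7)--(12,7)--(12,11)--(-3,11)--(-3,3)--(1,3)--(1,6)--(6,6)--(6,3)--(10,3)--(10,7);
\draw[->,rounded corners=2pt]
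(-5,0)--(-2,0)--(-2,-2)--(5,-2)--(5,7)--(12,7)--(12,11)--(-3,11)--(-3,3)--(1,3)--(1,6)--(6,6)--(6,3)--(10,3)--(10,8)--(9,8)--(9,4)--(7,4)--(7,6)--(8,6)--(8,5)--(2,5)--(2,3)--(3,3)--(3,4)--(-2,4)--(-2,10)--(11,10)--(11,9)--(0,9)--(0,-1)--(-1,-1)--(-1,0)--(14,0);
\draw[->] (5,11)--(4,11);
\draw[->] (4,10)--(5,10);
\draw[->] (10,4.5)--(10,5.5);
\fill (10,7) circle (0.18);
\node at (10.7,6.2) {$P$};
\node at (12.2,2.8) {$U$};
\end{tikzpicture}
\caption{The tangle, the disc $U$ (dashed) and the loop $\sigma_0$ (shaded).}
\label{fig:tangle}
\end{figure}

The tangle passes through $P$ first eastwards and later northwards. The arc $\sigma_0$ between these passages has the vertices
\[
\begin{array}{l}
P,(12,7),(12,11),(-3,11),(-3,3),(1,3),\\
(1,6),(6,6),(6,3),(10,3),P .
\end{array}
\]
It is a simple counterclockwise loop in the interior of $U$. It is smooth except at $P$, where it has a \emph{right} turn by $\pi/2$.

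\begin{lem}\label{lem:tangle}
The tangle is obtained from the axis by a deformation, supported in a bounded set, that has no direct self-tangency and no direct tangency with $\partial U$.
\end{lem}
\begin{IEEEproof}
Push a short piece of an oriented curve sideways and then along a given route. This creates a \emph{finger} with a U-turn at its tip. Call the finger right or left according to the side on which it leaves the curve. The tangent directions at the tip of a right finger fill a half-circle, centered at the direction of advance rotated by $+\pi/2$. A branch that the finger meets perpendicularly from that branch's right side has the opposite direction. Thus a right finger passes such a branch without direct tangency. In the same way, a left finger passes a branch met from its left side.

The tangle is produced by three fingers.
\begin{enumerate}
\item A right finger leaves the axis over $-2\le x\le-1$. It turns east and then north, crossing the eastward axis and the eastward bottom side of $U$ from the south. It runs around the interior of $U$, crosses the southward branch $x=0$ from the west, and stops at $x=3$.
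\item A left finger leaves the eastward branch $y=3$ over $1\le x\le2$. It crosses the westward branch $y=4$ from the south and the northward branch $x=5$ from the west, and stops at $x=8$.
\item A right finger leaves the eastward branch $y=6$ over $6\le x\le7$. It crosses the westward branch $y=5$ from the north and the eastward branch $y=7$ from the south, and stops at $y=8$.
\end{enumerate}
In 1) and 3) every branch is met from its right side, and in 2) from its left side.
\end{IEEEproof}

\subsection{The main result}

Take any simple path $\gamma_0$. After a reflection we may assume it counterclockwise. Let $D_1,\dots,D_N$ be disjoint open discs, arbitrarily small, centered on $\gamma_0$. Straighten a short arc of $\gamma_0$ in each $D_j$, keeping the path simple, and insert there a scaled and rotated copy of the tangle. Take the copy so small that the deformation of Lemma~\ref{lem:tangle} stays in $D_j$, and that the copy $U_j$ of $U$ lies in $D_j$ and inside the straightened path. Denote the resulting path by $\gamma$ and the copies of $P$ by $P_j$.

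\begin{thm}\label{thm:main}
For smooth static feedback and stabilization in the sense of Definition~\ref{def:stab}, the path $\gamma$ has the following properties.
\begin{enumerate}
\item Some feedback stabilizes it globally and has the constant speed $u_r$ at all positions outside $D_1\cup\dots\cup D_N$.
\item There is a compact set $K\subset M$ such that every stabilizing feedback with $K\subset\cB$ satisfies
\[
\min_{\alpha}u(P_j,\alpha)<0,\qquad j=1,\dots,N .
\]
\end{enumerate}
In particular, no feedback that never reverses stabilizes $\gamma$ globally.
\end{thm}
\begin{IEEEproof}
By Corollary~\ref{cor:class}, a constant-speed feedback globally stabilizes the straightened path. By Lemma~\ref{lem:tangle} and (C2), a contact map supported in $\bigcup_jD_j\times S^1$ takes the lift of that path to $\Gamma$. The image of the feedback under this map proves 1).

By Lemma~\ref{lem:tangle}, $\gamma$ encloses each $U_j$. Let $K$ be the union of the corresponding sets from Corollary~\ref{cor:planar}. Fix $j$, drop it from the notation, and measure headings in the frame of the tangle. Suppose that a feedback stabilizes $\gamma$ with $K\subset\cB$, and that $u\ge0$ on the arc $I=\{P\}\times[0,\pi/2]$.

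We may assume that $u>0$ on $I$. Indeed, the zeros of $u$ on $I$ form a compact set disjoint from $\Gamma$. Add to $u$ a small nonnegative function of compact support that is positive at these zeros and vanishes near $\Gamma$. The original flow takes $K$ in bounded time into an open forward invariant neighborhood of $\Gamma$ in $\cB$ on which nothing has changed. For a small perturbation this remains true.

Next we round the corner of $\sigma_0$. Take Cartesian coordinates $(\xi,z)$ centered at $P$ and rotated by $\pi/4$, so that $\sigma_0$ is the graph $z=-|\xi|$ near $P$. Near $I$, the closed-loop trajectories are graphs that solve
\[
z''=f(\xi,z,z'),\qquad f=(1+z'^2)^{3/2}\,\omega/u .
\]
Both branches of the path through $P$ are trajectories. Hence $f(\xi,\xi,1)=f(\xi,-\xi,-1)=0$ for small $\xi$.

Let $\psi$ be a smooth even convex function with $\psi(s)=|s|$ for $|s|\ge1$ and with $\psi''$ nonincreasing on $[0,1]$. For $0\le s\le1$,
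\[
\begin{gathered}
0\le1-\psi'(s)=\int_s^1\psi''\le\psi''(s),\\
0\le\psi(s)-s=\int_s^1(1-\psi')\le\psi''(s).
\end{gathered}
\]
Replace the corner by the graph $z=-\ve\psi(\xi/\ve)$, $|\xi|\le\ve$. By these estimates and their mirror images, $|f|\le C\psi''(\xi/\ve)$ on the graph, with $C$ independent of $\ve$. For small $\ve$ it follows that
\[
z''=-\ve^{-1}\psi''(\xi/\ve)\le f(\xi,z,z').
\]

We obtain a smooth simple counterclockwise loop $\sigma$ in the interior of $U$. On its rounded part $\kappa_\sigma\le\omega/u$. The rest of it belongs to the path, and there $\kappa_\sigma=\omega/u$. Its lift is connected, meets $\Gamma$, and has $u>0$ throughout, so $|\theta_F|<\pi/2$ on it. This contradicts Corollary~\ref{cor:planar}. Hence $u<0$ somewhere on $I$.
\end{IEEEproof}

\begin{cor}\label{cor:inv}
Global stabilizability at constant speed, in the sense of Definition~\ref{def:stab}, is not determined by the Legendrian isotopy class of the lift. Nor is it preserved by safe deformations, even within an arbitrarily small disc.
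\end{cor}
\begin{IEEEproof}
Compare $\gamma_0$ and $\gamma$, using Corollary~\ref{cor:class}, Lemma~\ref{lem:tangle} and Theorem~\ref{thm:main}.
\end{IEEEproof}

\section{Discussion}\label{sec:discuss}

\subsection{Comparison with earlier controllers and obstructions}

The controller~\eqref{eq:law} does not align the robot with a planar field, so the critical points of~\cite{KPC,YaoTop} do not arise. Unlike~\cite{YaoSF}, it has no internal state. On the other hand, it uses a global description of the path, whereas the algorithm of~\cite{KPC} needs only local derivatives of a defining function. For simple paths, Corollary~\ref{cor:class} also follows from the circle controller of~\cite{EM08} and Lemma~\ref{lem:diffeo}. What Theorem~\ref{thm:design} adds is the self-intersecting case.

The conditions of~\cite{Brockett,KK,Kvalheim,Wilson67} concern homotopy classes of vector fields and the topology of basins. They cannot detect Theorem~\ref{thm:main}. The feedback in its first part is globally stabilizing, and the contact isotopy joins it to a constant-speed feedback through nonvanishing feedbacks.

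Corollary~\ref{cor:planar} resembles the method of lower and upper solutions for scalar equations $z''=f(\xi,z,z')$~\cite{DCH}. That method deals with graphs and needs a growth condition of Nagumo type on $f$. Here the trajectories may turn around, and the path crosses itself and the test loop. The minimax value takes over the role of the point of first contact. Its use for positive isotopies is due to~\cite{CFP,CN}. The new ingredients are Lemma~\ref{lem:H}, which turns convergence of the closed loop into a twisting contact flow, and the tangle.

\subsection{Other vehicles and open questions}

Theorem~\ref{thm:main} also applies to a kinematic car, $|\omega|\le\kappa_{\max}|u|$, even if it has a reverse gear. For such a vehicle a zero of $u$ is an equilibrium, so $u>0$ on the connected set $\cB$. Hence it cannot stabilize $\gamma$ globally, however large $\kappa_{\max}$ is.

Three questions remain open. The first is a characterization of all paths that can be globally stabilized at constant speed. By Corollary~\ref{cor:inv}, it must use more than the Legendrian type of the lift. The second is whether Theorem~\ref{thm:main} holds when exponential stability is weakened to asymptotic stability. We use exponential stability for Lemma~\ref{lem:H}. The third is the least number of crossings in a path that requires reversing. Our example has twelve.

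\section{Conclusions}

Under smooth static feedback with unrestricted turn rate, a constant-speed unicycle can follow every simple closed path, and many self-intersecting ones, from all initial poses and with local exponential stability. An arbitrarily small tangle inserted into a simple path makes this impossible. The same task remains solvable for a robot that may reverse, and that robot needs to reverse only near the tangle.

\end{document}
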